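# A SHORT PROOF OF THE CHERNOFF LOWER BOUND FOR SYMMETRIC QUANTUM HYPOTHESIS TESTING

Claude

*Autonomous unpublished manuscript*

Nussbaum and Szkoła showed that the Bayesian error probability for discriminating between $n$ copies of two quantum states $\rho_0,\rho_1$ has asymptotic rate exponent at least $\inf_{0\le s\le1}\log\operatorname{Tr}[\rho_0^{1-s}\rho_1^s]$. We give a short, self-contained proof, valid for all tests and for states with arbitrary supports. The large deviation theorem on which earlier proofs rest is replaced by one scalar inequality, applied once for each copy. That inequality follows from $1+x\le e^x$.

The same argument proves the classical Chernoff theorem on a general sample space.

**1. Introduction.** Suppose that $n$ independent observations are drawn from one of two equally likely densities $p_0,p_1$. By a theorem of Chernoff [6], the least probability of choosing the wrong density has the asymptotic rate exponent

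$$\tag{1} \inf_{0<s<1}\log\int p_0^{1-s}p_1^s\,d\mu .$$

The upper bound on the error is immediate from $\min(a,b)\le a^{1-s}b^s$. The substance of the theorem is the lower bound.

In quantum statistics the densities become density operators, and the integral in (1) becomes $\operatorname{Tr}[\rho_0^{1-s}\rho_1^s]$. Here the lower bound is due to Nussbaum and Szkoła [14], and the upper bound to Audenaert et al. [1]. The proof in [14] has two parts. A brief computation with Parseval's identity bounds the quantum error from below by half the error of a classical testing problem. Chernoff's theorem is then applied to that problem. Most of the work lies in the second part. Its proof, in the Appendix of [14], uses an exponential change of measure, two derivatives of the function minimized in (1), the law of large numbers, and four cases according to the slopes of that function at $0$ and $1$.

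The later proofs known to us also contain a large deviation argument. Audenaert, Nussbaum, Szkoła and Verstraete [3] quote the classical theorem. Jakšić, Ogata, Pillet and Seiringer [12] sharpen the first part to a harmonic mean bound and follow it with an estimate of Gärtner–Ellis type. Audenaert, Mosonyi and Verstraete [2] use the method of types (see also [7]). Dalai [8] uses the method of Shannon, Gallager and Berlekamp [16], which combines a change of measure with Chebyshev's inequality. Recently, Cheng and Liu [5] and Nuradha et al. [13] have obtained the subexponential factor, under regularity conditions, by a finer analysis. On the classical side, Cerf and Petit [4] prove Cramér's theorem without a change of measure. They construct a limiting entropy function, show that it is concave, and identify it by convex duality.

The proof in Section 3 keeps the Parseval computation of [14] and removes the large deviation argument. It needs no change of measure, concentration estimate, counting of types or duality. It never locates an optimal $s$, so boundary minima and unequal supports require no separate analysis. The idea is to replace $\min(a,b)$ by the smaller quantity

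$$m(a,b)=(a^{-r}+b^{-r})^{-1/r}$$

with $r>0$ small. Multiplying $a$ by $\lambda$ and $b$ by $\gamma$ multiplies $m(a,b)$ by nearly $\lambda^{1-s}\gamma^s$, where $s\in(0,1)$ does not depend on $\lambda$ or $\gamma$. Each new copy therefore contributes nearly a factor $\operatorname{Tr}[\rho_0^{1-s}\rho_1^s]$ for *some* $s$. Since the theorem concerns the infimum over $s$, it does not matter which.

The ingredients have been used elsewhere. Routtenberg and Tabrikian ([15], formula (20)) bound the classical Bayesian error from below by means of $m$, and study the opposite limit $r\to\infty$. The case $r=1$ is the harmonic bound appearing in [12] and [5]. Following a smoothed minimum step by step, with weights determined by the past, is the standard way to analyze multiplicative weights, as in Freund and Schapire's proof of the minimax theorem [10]. A similar smoothing occurs in importance sampling [9]. To our knowledge, the resulting proof of the Chernoff lower bound is new.

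**2. Mathematical setting and the main theorem.** A *state* on $\mathcal H=\mathbb C^d$ is a positive semidefinite matrix of trace one. Fix two states $\rho_0,\rho_1$. A *test* on $n$ copies is an operator $T$ on $\mathcal H^{\otimes n}$ with $0\le T\le\mathbf 1$; every orthogonal projection is a test. Its *Bayesian error probability* is

$$\operatorname{Err}(T):=\tfrac12\operatorname{Tr}[\rho_0^{\otimes n}T]+\tfrac12\operatorname{Tr}[\rho_1^{\otimes n}(\mathbf 1-T)].$$

We put

$$\tag{2} Q:=\inf_{0<s<1}\operatorname{Tr}[\rho_0^{1-s}\rho_1^s].$$

Whatever convention is adopted for the zeroth power of a singular matrix, $Q$ is at least the infimum over the closed interval $[0,1]$. Logarithms are natural, and $\log0=-\infty$.

We first record the classical result. It is not used in the proof of the main theorem, and is derived in the Appendix as a by-product.

THEOREM 2.1 (Chernoff). *Let $p_0,p_1$ be probability densities with respect to a $\sigma$-finite measure $\mu$, and let $p_0^{\otimes n},p_1^{\otimes n}$ be the product densities. Then*

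$$\lim_{n\to\infty}\frac1n\log\int\min(p_0^{\otimes n},p_1^{\otimes n})\,d\mu^{\otimes n}=\inf_{0<s<1}\log\int p_0^{1-s}p_1^s\,d\mu .$$

The main theorem is Theorem 2.2 of [14], stated here for all tests.

THEOREM 2.2 (Quantum Chernoff lower bound). *Let $\rho_0,\rho_1$ be any two states on a finite-dimensional complex Hilbert space $\mathcal H$. For every $\varepsilon>0$ there is a $c>0$ such that, for all $n$ and all tests $T$ on $\mathcal H^{\otimes n}$,*

$$\tag{3} \operatorname{Err}(T)\ge c\,(e^{-\varepsilon}Q)^n .$$

*Consequently, for every sequence of tests $T_n$ on $\mathcal H^{\otimes n}$,*

$$\tag{4} \liminf_{n\to\infty}\frac1n\log\operatorname{Err}(T_n)\ge\inf_{0\le s\le1}\log\operatorname{Tr}[\rho_0^{1-s}\rho_1^s].$$

**3. Proof of the main theorem.** Steps 1 and 2 below take the place of the classical theorem. Step 3 is the computation of Nussbaum and Szkoła ([14], inequality (10)), given in full.

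PROOF OF THEOREM 2.2. Write $\rho_0=\sum_i\lambda_i|x_i\rangle\langle x_i|$ and $\rho_1=\sum_j\gamma_j|y_j\rangle\langle y_j|$ with orthonormal bases $(x_i)$ and $(y_j)$, and let $w_{ij}=|\langle x_i|y_j\rangle|^2$. Then

$$\tag{5} \sum_{i,j}w_{ij}\,\lambda_i^{1-s}\gamma_j^s=\operatorname{Tr}[\rho_0^{1-s}\rho_1^s]\ge Q,\qquad 0<s<1 .$$

1\. *One copy.* Since $(t^{-r}-1)/r\to-\log t$ as $r\searrow0$, we can fix $r>0$ such that each of the finitely many nonzero eigenvalues $t$ of $\rho_0$ and $\rho_1$ satisfies

$$\tag{6} t^{-r}\le1+r(\varepsilon-\log t).$$

Let $m(a,b)=(a^{-r}+b^{-r})^{-1/r}$ for $a,b>0$, and $m(a,b)=0$ if $ab=0$. Clearly $m(a,b)\le\min(a,b)$.

Given $a,b>0$, put $s=b^{-r}/(a^{-r}+b^{-r})\in(0,1)$. For nonzero eigenvalues $\lambda,\gamma$, the definition of $m$, inequality (6) and $1+x\le e^x$ give, in turn,

$$\tag{7} \left(\frac{m(a\lambda,b\gamma)}{m(a,b)}\right)^{-r}=(1-s)\lambda^{-r}+s\gamma^{-r}\le1+r\bigl(\varepsilon-\log(\lambda^{1-s}\gamma^s)\bigr)\le\bigl(e^{-\varepsilon}\lambda^{1-s}\gamma^s\bigr)^{-r}.$$

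That is,

$$\tag{8} m(a\lambda,b\gamma)\ge e^{-\varepsilon}\lambda^{1-s}\gamma^s\,m(a,b).$$

This also holds if $\lambda\gamma=0$, when both sides vanish. As $s$ does not depend on $\lambda$ or $\gamma$, summing (8) and using (5) yields

$$\tag{9} \sum_{i,j}w_{ij}\,m(a\lambda_i,b\gamma_j)\ge e^{-\varepsilon}Q\,m(a,b),$$

which is trivially true for $ab=0$ as well.

2\. *Iteration.* For $I=(i_1,\dots,i_n)$ and $J=(j_1,\dots,j_n)$, let $\lambda_I=\prod_k\lambda_{i_k}$, $\gamma_J=\prod_k\gamma_{j_k}$ and $w_{IJ}=\prod_kw_{i_kj_k}$. Set

$$S_n=\sum_{I,J}w_{IJ}\,m(\lambda_I,\gamma_J),\qquad S_0=m(1,1)=2^{-1/r}.$$

By (9) with $a=\lambda_I$ and $b=\gamma_J$,

$$S_{n+1}=\sum_{I,J}w_{IJ}\sum_{i,j}w_{ij}\,m(\lambda_I\lambda_i,\gamma_J\gamma_j)\ge e^{-\varepsilon}Q\,S_n .$$

Hence $S_n\ge2^{-1/r}(e^{-\varepsilon}Q)^n$.

3\. *The error probability.* The product vectors $x_I=x_{i_1}\otimes\dots\otimes x_{i_n}$ and $y_J=y_{j_1}\otimes\dots\otimes y_{j_n}$ form orthonormal eigenbases of $\rho_0^{\otimes n}$ and $\rho_1^{\otimes n}$, with eigenvalues $\lambda_I$ and $\gamma_J$, and $|\langle x_I|y_J\rangle|^2=w_{IJ}$. A test satisfies $T\ge T^2$ and $\mathbf 1-T\ge(\mathbf 1-T)^2$. Using this, then Parseval's identity, and then $|u|^2+|v|^2\ge\frac12|u+v|^2$, we get

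$$\tag{10}\begin{aligned}
2\operatorname{Err}(T)&\ge\sum_I\lambda_I\|Tx_I\|^2+\sum_J\gamma_J\|(\mathbf 1-T)y_J\|^2\\
&=\sum_{I,J}\Bigl(\lambda_I|\langle x_I|Ty_J\rangle|^2+\gamma_J|\langle x_I|(\mathbf 1-T)y_J\rangle|^2\Bigr)\\
&\ge\tfrac12\sum_{I,J}w_{IJ}\min(\lambda_I,\gamma_J).
\end{aligned}$$

The last sum is at least $S_n$, so (3) holds with $c=2^{-2-1/r}$. To obtain (4), take logarithms, divide by $n$, and let first $n\to\infty$ and then $\varepsilon\searrow0$. $\square$

REMARK 3.1. The same iteration with $\min$ in place of $m$ gives only the factor $\sum_{i,j}w_{ij}\min(\lambda_i,\gamma_j)$ per copy, which is in general smaller than $Q$. (This is the commutative case of the supermultiplicativity in [13].) The loss comes from the corner of the minimum at $a=b$. Rounding off the corner costs the factor $2^{-1/r}$, but this cost is paid once, while the gain recurs with every copy.

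REMARK 3.2. The proof also gives an explicit bound. Let $L$ be the largest value of $|\log(\lambda_i/\gamma_j)|$ over nonzero eigenvalues. Hoeffding's lemma [11] states that $Ee^Z\le\exp(EZ+\ell^2/8)$ for a random variable $Z$ with values in an interval of length $\ell$. Apply it to the variable equal to $-r\log\lambda$ with probability $1-s$ and to $-r\log\gamma$ with probability $s$. Together with the equality in (7), it gives (8) for every $r>0$, with $\varepsilon=rL^2/8$. Steps 2 and 3 are unchanged, and taking the supremum over $r$ yields

$$\operatorname{Err}(T)\ge\tfrac14\,Q^n\exp\Bigl(-L\sqrt{\tfrac12\,n\log2}\Bigr).$$

Corrections of order $\sqrt n$ in the exponent are already known from [16] and [8]. For sharper ones under further assumptions, see [2, 5, 13].

## APPENDIX

A truncation extends the argument to infinite spaces. Nothing here is needed for Theorem 2.2.

PROOF OF THEOREM 2.1. Let $q=\inf_{0<s<1}\int p_0^{1-s}p_1^s\,d\mu$ and $D_n=\int\min(p_0^{\otimes n},p_1^{\otimes n})\,d\mu^{\otimes n}$.

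1\. *Upper bound.* From $\min(a,b)\le a^{1-s}b^s$ we get $D_n\le q^n$. This settles the case $q=0$, so assume $q>0$.

2\. *Lower bound.* Fix $\varepsilon>0$. The sets $B_k=\{1/k\le p_0\le k,\ 1/k\le p_1\le k\}$ increase to $B=\{p_0p_1>0\}$. For $0<s<1$, the function $p_0^{1-s}p_1^s$ vanishes outside $B$ and is at most $p_0+p_1$. By dominated convergence we can therefore fix $k$ such that, for all $s\in(0,1)$,

$$\int_{B_k}p_0^{1-s}p_1^s\,d\mu\ge q-\int_{B\setminus B_k}(p_0+p_1)\,d\mu\ge e^{-\varepsilon}q .$$

Since $t^{-r}=1-r\log t+O(r^2)$ uniformly on $[1/k,k]$, we can fix $r>0$ such that (6) holds on that interval. Then (7) and (8) hold for all $\lambda,\gamma\in[1/k,k]$. Integrating (8) over $B_k$ gives

$$\int m(ap_0,bp_1)\,d\mu\ge e^{-2\varepsilon}q\,m(a,b),\qquad a,b\ge0 .$$

Applying this to one coordinate at a time, we obtain

$$D_n\ge\int m(p_0^{\otimes n},p_1^{\otimes n})\,d\mu^{\otimes n}\ge2^{-1/r}(e^{-2\varepsilon}q)^n .$$

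As $\varepsilon$ is arbitrary, $n^{-1}\log D_n\to\log q$. $\square$

This also gives (4) for states on a separable Hilbert space, an extension anticipated in [14] and by now well known (compare [12]). Indeed, (5) and (10) remain valid with infinite sums of nonnegative terms. It then suffices to apply Theorem 2.1 on the set of pairs $(i,j)$, with $\mu(\{(i,j)\})=w_{ij}$, $p_0(i,j)=\lambda_i$ and $p_1(i,j)=\gamma_j$.

## REFERENCES

[1] Audenaert, K. M. R., Calsamiglia, J., Muñoz-Tapia, R., Bagan, E., Masanes, Ll., Acín, A. and Verstraete, F. (2007). Discriminating states: The quantum Chernoff bound. *Phys. Rev. Lett.* **98** 160501.

[2] Audenaert, K. M. R., Mosonyi, M. and Verstraete, F. (2012). Quantum state discrimination bounds for finite sample size. *J. Math. Phys.* **53** 122205. arXiv:1204.0711.

[3] Audenaert, K. M. R., Nussbaum, M., Szkoła, A. and Verstraete, F. (2008). Asymptotic error rates in quantum hypothesis testing. *Comm. Math. Phys.* **279** 251–283. arXiv:0708.4282.

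[4] Cerf, R. and Petit, P. (2011). A short proof of Cramér's theorem in $\mathbb R$. *Amer. Math. Monthly* **118** 925–931. arXiv:1002.3496.

[5] Cheng, H.-C. and Liu, P.-C. (2026). Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246.

[6] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

[7] Cover, T. M. and Thomas, J. A. (1991). *Elements of Information Theory.* Wiley, New York.

[8] Dalai, M. (2013). Lower bounds on the probability of error for classical and classical-quantum channels. *IEEE Trans. Inform. Theory* **59** 8027–8056. arXiv:1201.5411.

[9] Dupuis, P. and Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.* **32** 723–757.

[10] Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games Econom. Behav.* **29** 79–103.

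[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[12] Jakšić, V., Ogata, Y., Pillet, C.-A. and Seiringer, R. (2012). Quantum hypothesis testing and non-equilibrium statistical mechanics. *Rev. Math. Phys.* **24** 1230002. arXiv:1109.3804.

[13] Nuradha, T., Bhalerao, S., Hirche, C., Wilde, M. M. and Xu, M. (2026). Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing. arXiv:2611.30038.

[14] Nussbaum, M. and Szkoła, A. (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.* **37** 1040–1057. arXiv:quant-ph/0607216.

[15] Routtenberg, T. and Tabrikian, J. (2010). General classes of lower bounds on the probability of error in multiple hypothesis testing. arXiv:1005.2880.

[16] Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control* **10** 65–103.
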